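# A randomised linear-time $\left(\frac32-\Omega(1/\log^5 n)\right)$-approximation algorithm for the Student-Project Allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Student-Project Allocation problem with lecturer preferences over Students including Ties (SPA-ST), students rank projects, lecturers rank students, and both projects and lecturers have capacities. Finding a largest stable matching is NP-hard, and Cooper and Manlove gave a linear-time $\frac32$-approximation algorithm. We improve this ratio within the same time bound, with no restriction on ties or capacities. For $n$ students and preference lists of total length $m$, our randomised algorithm runs in $O(m)$ time and has ratio $\frac32-\Omega(1/\log^5 n)$ in expectation. Its output is always stable and always within $\frac32$ of optimal. If students' lists have bounded length, the ratio in expectation is a constant below $\frac32$. With running time $O(m+n\log^5 n)$, the ratio in expectation is $\frac32-\Omega(1/\log^2 n)$ on all instances. This last ratio can also be attained deterministically in polynomial time.

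## 1 Introduction

### 1.1 Background and motivation

A department that allocates projects centrally must respect the number of places on each project and the supervision load of each lecturer. When students and lecturers both have preferences, the allocation should also be *stable*: no student and lecturer should gain by making their own arrangement. Abraham et al. [1] showed how to find a stable matching in linear time when preferences are strict.

The version with ties is called SPA-ST. Its stable matchings can differ in size, and MAX SPA-ST asks for a largest one. If each lecturer offers a single project whose capacity equals their own, we obtain the Hospitals-Residents problem with Ties (HRT). If in addition all capacities are 1, we obtain the Stable Marriage problem with Ties and Incomplete lists (SMTI). Even MAX SMTI is NP-hard [15].

McDermid [16] obtained ratio $\frac32$ for MAX SMTI, and Paluch [17] and Király [12] reached this ratio in linear time. Cooper and Manlove [2] gave a linear-time $\frac32$-approximation algorithm for MAX SPA-ST. The same ratio was later extended to laminar constraints by Yokoi [19], to matroids by Csáji et al. [4], and to further stability notions by Csáji [3].

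Smaller constants are known for restricted cases of SMTI. Lam and Plaxton [14] achieve $1+1/\mathrm e$ when ties occur on one side only. Koenemann et al. [13] achieve $(3L-2)/(2L-1)=\frac32-\Theta(1/L)$ when all ties have length at most $L$. For unrestricted ties, the latter improves on $\frac32$ only by a term inversely proportional to the number of agents. Dudycz et al. [6] showed that no constant below $\frac32$ is attainable for MAX SMTI, assuming P $\ne$ NP and either the Small Set Expansion Hypothesis or a strong form of the Unique Games Conjecture. Under these assumptions, any improvement for general instances must vanish as the instance grows.

### 1.2 Our contribution

Let $n\ge2$ be the number of students, $m$ the total length of their lists, and $\Delta$ the length of the longest student list. Let $M_{opt}$ be a maximum stable matching.

**Theorem 1.** *There are algorithms with the following properties. On every instance of SPA-ST, each of them always returns a stable matching $M$ with $|M|\ge\frac23|M_{opt}|$.*

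1. *A randomised algorithm with worst-case running time $O(m)$ achieves*
$$\mathbb E|M|\ge\Big(\frac23+\Omega\Big(\frac1{\min\{\Delta,\log^5n\}}\Big)\Big)|M_{opt}|.$$
2. *A randomised algorithm with worst-case running time $O(m+n\log^5n)$ achieves*
$$\mathbb E|M|\ge\Big(\frac23+\Omega\Big(\frac1{\log^2n}\Big)\Big)|M_{opt}|.$$
*On instances of HRT it takes $O(m+n\log^3n)$ time, and the additional term is $\Omega(1/\log n)$.*
3. *A deterministic polynomial-time algorithm achieves the size bounds of part 2.*

The hidden constants are absolute. They have not been optimised, and we make no claim about practical performance. Running times refer to a RAM with $O(\log m)$-bit words that can draw a uniform integer from a given range in constant time.

The proof has two main steps. First, we identify a set of *candidate* pairs, any matching of which can be forced with a small constant weight into a fractional stable solution. An optimal solution determines a hidden partition of the students and projects, and each forced pair that crosses it adds a constant to the bound $\frac23|M_{opt}|$. Second, we find a matching of candidates that crosses this partition many times, without knowing the partition.

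Several tools come from earlier work.

- The three copies of a pair are due to Yokoi [19], and our counting argument refines the $\frac32$ analyses in [4, 19].
- Kernels and the proposal algorithm for them are due to Fleiner [7].
- Giving each agent several proposals and then rounding follows Huang and Kavitha [8].
- Lemma 4 is a comparative-statics argument of a classical kind; see [18].
- Averaging along matchings comes from the cut-matching game [11], and its entropy analysis from [10].
- Our distance test is Cauchy hashing [5, 9].

### 1.3 Structure of this paper

Section 2 defines the problem, and Section 3 constructs an auxiliary instance. Section 4 presents the algorithm. Section 5 proves stability, the time bounds and the performance guarantee, in that order. Section 6 lists open questions.

## 2 Formal definition of SPA-ST

We call students, projects and lecturers *nodes*. Students form *side 1*, and projects and lecturers form *side 2*. Each project is offered by one lecturer. Each node $v$ has a capacity $c(v)$, where $c(s)=1$ for a student $s$.

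Let $E$ be the set of the $m$ acceptable student-project pairs. A pair belongs to three nodes: its student, its project and that project's lecturer. For a set $Y$ of pairs, $Y(v)$ denotes those that belong to $v$. Every node weakly orders its pairs. A student compares their projects, whereas a lecturer and the lecturer's projects compare students according to the lecturer's list.

A *matching* is a set $M\subseteq E$ with $|M(v)|\le c(v)$ for all $v$. A node is *full* if equality holds, and *undersubscribed* otherwise. Let $(s,p)\in E\setminus M$, where $l$ offers $p$. This pair *blocks* $M$ if $s$ is unassigned or prefers $p$ to their assigned project, and one of the following holds:

- (a) $p$ and $l$ are undersubscribed;
- (b) $p$ is undersubscribed, $l$ is full, and either $s$ is assigned to $l$ or $l$ prefers $s$ to some student assigned to $l$;
- (c) $p$ is full and $l$ prefers $s$ to some student assigned to $p$.

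A matching with no blocking pair is *stable*. This is the definition used in [2]. By deleting irrelevant nodes and truncating capacities, we may assume that $E\neq\emptyset$, and that $E(v)\ne\emptyset$ and $1\le c(v)\le|E(v)|+1$ for all $v$.

Node $v$ *covers* $e\in E(v)$ in $M$ if $v$ is full and finds every pair of $M(v)$ at least as good as $e$. A matching is *semistable* if every pair is covered by one of its nodes. The conversion in the next lemma is the promotion step of [2].

**Lemma 2.** *Every stable matching is semistable. A semistable matching can be converted in $O(m)$ time into a stable matching of the same size.*

*Proof.* A pair covered by none of its nodes blocks the matching, through (c) if its project is full and through (a) or (b) otherwise. This proves the first statement.

Now let $(s,p)$ block a semistable matching, where $l$ offers $p$. Student $s$ does not cover this pair. If $p$ were full, (c) would show that neither $p$ nor $l$ covers it. So $p$ is undersubscribed and $l$ covers the pair. By (b), $s$ is assigned to another project $p'$ of $l$, and $s$ is a worst student of $l$.

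Move $s$ to $p$. Student $s$ improves, and $l$ keeps the same students. Only $p'$ can cease to cover a pair. Any pair that $p'$ covered has a student no better than $s$, so $l$ covers it. The matching therefore remains semistable.

To implement this, give each project a list of the students who accept it and are assigned to its lecturer. Keep the undersubscribed projects with non-empty lists on a stack. Repeatedly delete a student from the list of such a project, and move the student there if this is an improvement. Each move satisfies a blocking pair, and there are at most $m$ deletions. Since students only improve, no blocking pair remains at the end. ∎

## 3 Cloning pairs and scaling capacities

Fix $k=2^{14}$. Each pair $e$ has three *copies* $e^0,e^1,e^2$, of *types* $0,1,2$, and each copy consists of $k+1$ *clones*. A clone belongs to the same nodes as its pair. Let $\hat E$ be the set of all clones. Whenever $i$ denotes a side, $j=3-i$ denotes the other side.

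Consider a student or lecturer on side $i$ whose pairs fall into indifference classes $E_1,\dots,E_r$, best first. Let $E_h^a$ be the set of clones of type $a$ arising from $E_h$. This node lists its clones in the *blocks*
$$E_1^i,\ E_1^0,\ E_2^i,\ E_2^0,\ \dots,\ E_r^i,\ E_r^0,\quad E_1^j,\ \dots,\ E_r^j,$$
with an arbitrary fixed order inside each block. A project inherits its lecturer's order. Concatenating the students' lists gives the *side-1 order* on $\hat E$, and concatenating the lecturers' lists gives the *side-2 order*.

Let $b$ give each node a positive integer capacity, with $b(s)\le k$ for students. A set $Y\subseteq\hat E$ is *independent on side $i$* if $|Y(v)|\le b(v)$ for all nodes on that side. This defines a partition matroid on side 1 and a laminar matroid on side 2.

A set $Y$ *saturates* a student or project $v$ if $|Y(v)|\ge b(v)$. It saturates a lecturer $l$ if
$$\sum_{p\text{ offered by }l}\min\{|Y(p)|,b(p)\}\ge b(l),$$
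that is, if $Y(l)$ has rank $b(l)$. The matroid span $\mathrm{sp}_i(Y)$ consists of $Y$ and all clones at side-$i$ nodes that $Y$ saturates.

A clone is *$i$-dominated* by $Y$ if it lies in the side-$i$ span of the members of $Y$ that precede it on side $i$. A *kernel* for $b$ is a set $X$ that is independent on both sides and dominates every clone outside $X$ on at least one side.

**Propose$(i,b)$.**

1. Set $R=\emptyset$. Throughout, $Y$ is the basis of $\hat E\setminus R$ in the side-$i$ matroid that is chosen greedily in the side-$i$ order.
2. While $Y$ contains a circuit of side $j$, *reject* the circuit's last clone in the side-$j$ order: add it to $R$ and update $Y$.
3. Return $Y$.

**Proposition 3** (cf. [7]). *Propose$(i,b)$ returns a kernel for $b$.*

*Proof.* The procedure stops because $R$ grows. By greediness, every clone outside $R\cup Y$ is $i$-dominated by $Y$. When $g$ is rejected, it is $j$-dominated by $Y\setminus\{g\}$, and this set is contained in the next greedy basis. Hence, for every prefix $\Pi$ of the side-$j$ order, $\mathrm{sp}_j(Y\cap\Pi)$ never shrinks. Rejected clones therefore remain $j$-dominated. ∎

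Node $v$ is *full* in a kernel $X$ if $|X(v)|=b(v)$. It *closes* one of its copies if it is full and $X(v)$ has no clone in a later block than that copy. A node on side $i$ *beats* a pair $e$ if it closes $e^i$. We use four facts.

- **(K1)** Every copy is closed by one of its nodes.
- **(K2)** If a side-$i$ node $v$ beats $e$, then each clone of $X(v)$ either has type $i$, or has type $0$ and comes from a pair that $v$ prefers to $e$.
- **(K3)** If $v$ beats $e$, then it beats every pair of $E(v)$ that is no better than $e$.
- **(K4)** If $v$ closes $e^0$, then all clones of $X(v)$ come from pairs at least as good as $e$, and $v$ beats every pair of $E(v)$ worse than $e$.

For (K1), a student holds at most $k$ clones, so some clone of the copy is outside $X$ and is dominated. The other three facts follow from the order of the blocks.

## 4 Approximation algorithm

### 4.1 Introduction and preliminary definitions

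We use the following capacities, where $F$ is a matching of the original instance.

| | student $s$ | project $p$ | lecturer $l$ |
|---|---|---|---|
| $b_1$ | $k-1$ | $k\,c(p)$ | $k\,c(l)$ |
| $b_2$ | $k$ | $(k-1)c(p)$ | $(k-2)c(l)$ |
| $b_F$ | $k-\lvert F(s)\rvert$ | $k\,c(p)-\lvert F(p)\rvert$ | $k\,c(l)-\lvert F(l)\rvert$ |

Let $X_i=\text{Propose}(i,b_i)$ for $i=1,2$, and let $X_F=\text{Propose}(1,b_F)$. Put $\nu=|X_\emptyset|/k$. Some node is full in $X_\emptyset$ by (K1), so $1\le\nu\le n$.

The capacities $b_F$ reserve one unit for each pair of $F$. In $X_i$, side $i$ both proposes and has reduced capacities. We shall see that $X_i$ bounds how selective side $i$ can be in $X_F$, for all $F$ at once.

A pair is a *candidate* if it is beaten neither on side 1 in $X_1$ nor on side 2 in $X_2$. Let $C$ be the set of candidates. A project $p$ is *heavy* if it is full in $X_1$ or $|X_2(p)|\ge b_2(p)/2$. Otherwise it is *light*.

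Each project or lecturer $v$ has $c(v)$ *slots*. Every candidate draws one slot of its project and one slot of its lecturer, all uniformly and independently. Two candidates *clash* if they share a student or a slot. A set of candidates without clashes is a matching.

### 4.2 Description of the algorithm

**Complete$(F)$** takes a matching $F\subseteq C$ and computes $X_F$. It gives each pair a weight equal to its number of clones in $X_F$, plus 1 if the pair is in $F$. It then rounds these weights, divided by $k$, to a stable matching. The rounding is described in Theorem 7.

Two procedures generate choices for $F$. Both work on a set of candidates in $T$ rounds. Each candidate $e$ independently draws a uniform round $\tau(e)\in\{1,\dots,T\}$. Round $t$ starts with $F_t=\emptyset$ and examines, in a fixed order, the candidates with $\tau(e)=t$. It *selects* each one that is *eligible* at that moment and adds it to $F_t$. The output is $F_1,\dots,F_T$. If there are no candidates to work on, the output is a single empty matching.

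**Plain** works on $C$ with $T=\lceil200|C|/\nu\rceil$. A candidate is eligible if it clashes with no member of $F_t$.

**Mix$(G)$** works on the edges of a multigraph $G$ with $N$ vertices. Each edge is a candidate, and joins its student to one of its two slots. Here $T=\lceil40000\,N\ln N/\nu\rceil$.

Every vertex $u$ carries a probability distribution $\mu_u$ on the vertices, initially concentrated on $u$. At the end of round $t$, for each edge $uv\in F_t$, both $\mu_u$ and $\mu_v$ are replaced by their average. These distributions are represented only by the list of averaging steps. An edge $uv$ is eligible if all of the following hold:

- (i) it clashes with no member of $F_t$;
- (ii) the test of Proposition 6 reports that $\mu_u$ and $\mu_v$ are *far*;
- (iii) fewer than $16N\ln N$ edges have been selected in this call;
- (iv) if the call is in *single-use mode*, no edge selected in this call has the same project slot.

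Mix needs a graph with few vertices, but there may be very many light projects. The next procedure therefore begins by letting lecturers stand in for their light projects.

**Two-Stage.**

1. Let $G_1$ have as vertices the students of candidates and the slots of lecturers that are full in $X_1$. Each candidate at a light project joins its student to its lecturer slot. Run Mix$(G_1)$ in single-use mode.
2. Let $G_2$ have as vertices the students of candidates, the slots of heavy projects, and the project slots of the edges selected in step 1. Each candidate whose project slot is a vertex joins its student to that slot. Run Mix$(G_2)$ without single-use mode.
3. Return the matchings from both calls.

**Main algorithm.**

1. Compute $X_\emptyset$, $X_1$, $X_2$ and $C$, and draw the slots.
2. For part 1 of Theorem 1, run Plain if $|C|\le\nu\log^5n$, and Two-Stage otherwise. For part 2, always run Two-Stage.
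3. Choose $F$ uniformly from the list of matchings returned.
4. Output the larger of Complete$(\emptyset)$ and Complete$(F)$.

## 5 Approximation algorithm correctness proofs

### 5.1 Introduction

Section 5.2 compares the kernels, bounds the sizes of the graphs and constructs the distance test. Sections 5.3 and 5.4 deal with stability and running time. Section 5.5 completes the proof of parts 1 and 2 of Theorem 1, and Section 5.6 proves part 3.

### 5.2 Proofs of preliminary results

**Lemma 4.** *Let $F$ be a matching and let $i\in\{1,2\}$.*

- *(a) A pair beaten on side $i$ in $X_F$ is beaten on side $i$ in $X_i$.*
- *(b) A lecturer who beats a pair in $X_F$ also beats it in $X_2$.*
- *(c) $|X_i|\le k\nu$.*

*Proof.* Write $X=X_F$. Let $\mathrm{sp}$ denote spans under $b_F$, and $\mathrm{sp}'$ spans under $b_i$. We claim that saturation under $b_F$ implies saturation under $b_i$ on side $i$, and that the reverse implication holds on side $j$.

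For students and projects, the claim follows from $(k-1)c(v)\le b_F(v)\le kc(v)$. For a lecturer $l$ and a set $Y$, write $y_p=|Y(p)|$ and sum over the projects of $l$. The case $i=1$ follows from
$$\sum_p\min\{y_p,b_F(p)\}\ge\sum_p\min\{y_p,kc(p)\}-|F(l)|.$$
The case $i=2$ follows from
$$\sum_p\min\{y_p,(k-1)c(p)\}\ge\Big(1-\frac1k\Big)\sum_p\min\{y_p,b_F(p)\}$$
together with $(1-\frac1k)b_F(l)\ge(k-2)c(l)$. Thus, for every $Y$,
$$\mathrm{sp}_i(Y)\subseteq\mathrm{sp}'_i(Y),\qquad \mathrm{sp}'_j(Y)\subseteq\mathrm{sp}_j(Y).\tag{1}$$

Now follow the execution of Propose$(i,b_i)$. We show by induction that every clone of $R$ is $j$-dominated by $X$, where domination by $X$ always refers to $b_F$.

Suppose this holds at some step. Since $X$ is independent, it is disjoint from $R$. By greediness of $Y$ and (1), every prefix $\Pi$ of the side-$i$ order satisfies
$$\mathrm{sp}_i(X\cap\Pi)\subseteq\mathrm{sp}'_i(X\cap\Pi)\subseteq\mathrm{sp}'_i(Y\cap\Pi).\tag{2}$$
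As $Y$ is independent on side $i$ under $b_i$, (2) shows that no clone of $Y$ is $i$-dominated by $X$. So each clone of $Y$ belongs to $X$ or is $j$-dominated by $X$. The next rejected clone lies in the $\mathrm{sp}'_j$-span of the members of $Y$ that precede it on side $j$. By (1) it lies in their $\mathrm{sp}_j$-span, and so it is $j$-dominated by $X$. This completes the induction.

At termination $Y=X_i$, so (2) holds for $X_i$, and $X_i\subseteq\mathrm{sp}_j(X)$. When $F=\emptyset$, the capacities $b_F$ and $b_i$ agree on side $j$. Comparing ranks on that side gives (c).

For (a), let $\Pi$ end with the block of $e^i$. A side-$i$ node of $e$ beats $e$ in a kernel exactly when the part of that kernel in $\Pi$ saturates the node. If this happens in $X$, then by (2) all clones of $e^i$ lie in $\mathrm{sp}'_i(X_i\cap\Pi)$. One of them is outside $X_i$, so $X_i\cap\Pi$ saturates a side-$i$ node of $e$.

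For (b), suppose $X\cap\Pi$ saturates $l$ under $b_F$. Then its clones at $l$ have rank $b_2(l)$ under $b_2$. By (2) they are spanned by the clones of $X_2\cap\Pi$ at $l$, which therefore saturate $l$ too. ∎

**Proposition 5.** *At most $\nu$ students have a candidate, so $|C|\le\Delta\nu$. The graph $G_1$ is well defined and has at most $2\nu$ vertices, and $G_2$ has $O(\nu\log n)$ vertices. For HRT, $G_1$ has no edges and $G_2$ has at most $5\nu$ vertices.*

*Proof.* Let $e$ be a candidate. By (K1) applied to $e^2$, its student is full in $X_2$. By (K1) applied to $e^1$, its project or lecturer is full in $X_1$. If its project is light, then its lecturer must be full in $X_1$, as $G_1$ requires. In HRT, a lecturer is full in $X_1$ only if their project is, so no candidate has a light project.

By Lemma 4(c), at most $\nu$ students are full in $X_2$, and the lecturers full in $X_1$ have at most $\nu$ slots. The heavy projects have at most $\nu+2k\nu/(k-1)\le4\nu$ slots. Finally, condition (iii) limits the first call to $O(\nu\log n)$ selected edges. ∎

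It follows that Two-Stage returns $O(\log^2n)$ matchings in general, and $O(\log n)$ matchings for HRT.

A call of Mix is *accurate* if, in every round and for all vertices $u,v$, the test reports far when $\|\mu_u-\mu_v\|_1\ge1$ and does not report far when $\|\mu_u-\mu_v\|_1\le\frac12$.

**Proposition 6.** *The test can be implemented with $O(N\log^2n)$ preparation time per round and $O(1)$ time per edge, so that a call of Mix is accurate with probability at least $\frac56$.*

*Proof.* At the start of a round, draw a fresh vector $\zeta$ of $N$ independent standard Cauchy variables and a uniform $\theta\in[0,2)$. Compute all the products $\langle\mu_u,\zeta\rangle$ by replaying on $\zeta$ the $O(N\log N)$ averaging steps made so far. Give $u$ the bit $\lfloor\langle\mu_u,\zeta\rangle+\theta\rfloor\bmod2$.

If $d=\|\mu_u-\mu_v\|_1$, then $\langle\mu_u-\mu_v,\zeta\rangle$ is distributed as $d\zeta_0$, where $\zeta_0$ is standard Cauchy. The bits of $u$ and $v$ therefore differ with probability
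$$\varphi(d)=\mathbb E\,\mathrm{dist}(d\zeta_0,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{r\ge1\text{ odd}}\frac{\exp(-\pi rd)}{r^2}.$$
The second equality uses the Fourier series of $\mathrm{dist}(\cdot,2\mathbb Z)$ and the identity $\mathbb E\cos(x\zeta_0)=\exp(-|x|)$. In particular, $\varphi$ is strictly increasing.

Repeat this independently to obtain $O(\log n)$ bits per vertex. Report far if the fraction of differing bits exceeds a fixed rational strictly between $\varphi(\frac12)$ and $\varphi(1)$. Hoeffding's inequality and a union bound over $N^2T=n^{O(1)}$ cases make the failure probability at most $\frac1{12}$. Two such bit strings can be compared in constant time using a precomputed table of size $O(n)$.

It suffices to work with $O(\log n)$-bit fixed-point numbers. Indeed, with probability at least $\frac{11}{12}$, all Cauchy samples have magnitude $n^{O(1)}$ and all arguments of the floor function are at distance $n^{-O(1)}$ from the integers. Averaging does not amplify earlier rounding errors, so the computed bits are then the exact ones. Each sample can be generated to this precision in $O(\log n)$ time. ∎

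### 5.3 Stability

**Theorem 7.** *For every matching $F\subseteq C$, one can obtain from $X_F$ in $O(m)$ time a stable matching of size at least $(|X_F|+|F|)/k$.*

*Proof.* Consider non-negative integer weights on $E$. The *load* of a node is the total weight of its pairs. Call the weights *$h$-semistable* if the following two conditions hold:

- every node $v$ has load at most $h\,c(v)$;
- every pair $e$ has a node $v$ of load exactly $h\,c(v)$ at which all pairs of positive weight are at least as good as $e$.

We first show that the weights in Complete$(F)$ are $k$-semistable. The first condition follows from the definition of $b_F$. For the second, let $v$ be a node that closes $e^0$ in $X_F$. Its load is $kc(v)$, and by (K4) its clones come from pairs at least as good as $e$. If some $f\in F(v)$ were worse than $e$, then $v$ would beat $f$ in $X_F$, again by (K4). By Lemma 4(a), $f$ would not be a candidate.

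Next let $h$ be even. We apply the standard Euler-tour halving of a flow. Regard $h$-semistable weights as a flow from a source through students, projects and lecturers to a sink, and add a return arc from the sink to the source. Every vertex meets an even number of arcs with odd flow. Ignoring directions, these arcs split into closed trails.

Traverse each trail, adding 1 on forward arcs and subtracting 1 on backward arcs. Choose the direction of traversal so that the return arc does not lose flow. Then halve all values.

Each value has been replaced by its half, rounded up or down, and even values are halved exactly. So the new weights are $(h/2)$-semistable, and their total is at least half the old total. After $\log_2k$ such steps we have a semistable matching of the required size. Lemma 2 makes it stable. ∎

### 5.4 Time complexity and termination

The following implementation uses pointers in the manner of [1].

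**Proposition 8.** *Propose$(i,b)$ can be implemented in $O(m)$ time.*

*Proof.* There are $O(m)$ clones, since $k$ is constant.

A proposing lecturer scans their list until they are full. A clone skipped because its project is full joins a queue for that project. When a clone at $p$ is rejected, the head of the queue of $p$ replaces it. If that queue is empty, the scan resumes. This maintains the greedy basis and handles each clone a constant number of times. A proposing student needs only the scan.

On the receiving side, we maintain an independent set $H\subseteq Y$ and insert the other members of $Y$ one at a time. If an insertion violates a capacity, the circuit consists of the clones held at the overfull node $v$, where we take the project if both it and its lecturer are overfull. A pointer moves from the end of $v$'s list towards the front to find the last of these clones, which is rejected.

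Every clone of $v$ behind the pointer is then dominated by $H$. It stays dominated, as in Proposition 3, and so can be rejected immediately if it arrives later. Hence no pointer reverses direction, and the total work is $O(m)$. ∎

**Theorem 9.** *The main algorithm meets the time bounds in parts 1 and 2 of Theorem 1.*

*Proof.* The four kernels, the candidates, the slots, Plain and the two roundings take $O(m)$ time. By Proposition 6, a call of Mix takes $O(m+TN\log^2n)$ time. By Proposition 5, Two-Stage therefore takes $O(m+\nu\log^5n)$ time in general and $O(m+\nu\log^3n)$ time for HRT. In part 1, it is used only when $\nu\log^5n<|C|\le m$. ∎

### 5.5 Performance guarantee

#### 5.5.1 Preliminary definitions

Write $O=M_{opt}$ and $\omega=|O|$. For a kernel $X$, we make the following definitions.

- $O_i(X)$ is the set of pairs of $O$ that are beaten on side $i$ in $X$.
- $Q(X)$ is the set of students of the pairs in $O_1(X)$.
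- A lecturer is *raised* in $X$ if they beat some pair of $O$.
- $\Lambda(X)$ consists of the projects of the pairs in $O_2(X)$, together with those projects of raised lecturers that are undersubscribed in $O$.

Put $Q^*=Q(X_1)$ and $\Lambda^*=\Lambda(X_2)$. Parts (a) and (b) of Lemma 4 give
$$Q(X_F)\subseteq Q^*,\qquad\Lambda(X_F)\subseteq\Lambda^*\qquad\text{for every matching }F.\tag{3}$$
A candidate is *good* if its student is outside $Q^*$ and its project is outside $\Lambda^*$. Let $\gamma(F)$ be the number of good pairs in $F$. These notions are used only in the analysis, and $Q^*$ and $\Lambda^*$ do not depend on any random choice.

**Proposition 10.** *Let $X$ be a kernel.*

- *(a) The students in $Q(X)$, and the students of the pairs in $O\setminus O_2(X)$, are full in $X$. Each pair in $O\setminus O_1(X)$ has a project or lecturer that is full in $X$.*
- *(b) If $l$ is not raised, then its projects in $\Lambda(X)$ are full in $X$. If $l$ is raised, then it is full in $X$ and its projects outside $\Lambda(X)$ are full in $O$.*
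- *(c) No clone of $X$ has both its student in $Q(X)$ and its project in $\Lambda(X)$.*
- *(d) No candidate has both its student in $Q^*$ and its project in $\Lambda^*$.*

*Proof.* Parts (a) and (b) follow from the definitions and (K1).

For the other parts, let $X,X'$ be kernels, and let $e=(s,p)\in E$ with $s\in Q(X)$ and $p\in\Lambda(X')$. Let $l$ offer $p$. Student $s$ beats their own pair $o\in O$ in $X$. If $O_2(X')$ has a pair at $p$, call it $o'$. Otherwise $p$ is undersubscribed in $O$, and we let $o'$ be a pair of $O$ that $l$ beats in $X'$. In either case, a side-2 node $v$ of $e$ beats $o'$ in $X'$.

If $s$ prefers $e$ to $o$, then $s$ does not cover $e$ in $O$. If $l$ prefers $e$ to $o'$, then neither $p$ nor $l$ covers $e$ in $O$. Since $O$ is semistable, these two preferences cannot both hold.

For (c), take $X'=X$ and suppose that $X$ contains a clone of $e$. By (K2) at $s$ and at $v$, this clone has type $0$ and both preferences hold. For (d), take $X=X_1$ and $X'=X_2$. If $e$ is a candidate, then both preferences hold by (K3). ∎

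#### 5.5.2 The gain from good pairs

**Lemma 11.** *For every matching $F\subseteq C$,*
$$\frac{|X_F|+|F|}{k}\ge\frac23\,\omega+\frac{\gamma(F)}{3k}.$$
*In particular, $\nu\ge\frac23\omega$.*

*Proof.* Use the weights of Complete$(F)$, whose total is $w=|X_F|+|F|$. A node $v$ that is full in $X_F$ has load $kc(v)$. Abbreviate $O_i(X_F)$, $Q(X_F)$ and $\Lambda(X_F)$ to $O_i$, $Q$ and $\Lambda$. By Proposition 10(a),
$$w\ge k(\omega-|O_2|),\qquad w\ge k(\omega-|O_1|).\tag{4}$$
For the second inequality, add the loads of the full lecturers and the loads of the full projects of the other lecturers.

The total load on $Q$ is $k|O_1|$. We claim that the total load on $\Lambda$ is at least $k$ times the number of pairs of $O$ at $\Lambda$, and hence at least $k|O_2|$. Apply Proposition 10(b) to each lecturer $l$. If $l$ is not raised, each of its projects in $\Lambda$ has load $kc(p)\ge k|O(p)|$. If $l$ is raised, these projects together have load at least
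$$k\Big(c(l)-\sum_{p\notin\Lambda}c(p)\Big)\ge k\sum_{p\in\Lambda}|O(p)|,$$
where both sums range over the projects of $l$. This proves the claim.

By (3) and Proposition 10(c) and (d), no pair of positive weight meets both $Q$ and $\Lambda$. By (3), the good pairs of $F$ meet neither. Using (4), we obtain
$$w\ge k|O_1|+k|O_2|+\gamma(F)\ge2(k\omega-w)+\gamma(F).\qquad∎$$

Call the instance *tight* if $3\nu-2\omega\le2\nu/k$. A light project is *exceptional* if it is outside $\Lambda^*$ and its lecturer is raised in $X_2$. Let $\xi$ be the total capacity of the exceptional projects. We next show that a tight instance has many good pairs and little exceptional capacity.

**Lemma 12.** *In a tight instance $\xi\le16\nu/k$, and $O$ contains at least $(\frac12-\frac{32}k)\nu$ good candidates at non-exceptional projects.*

*Proof.* We repeat the count of Lemma 11 for $X_1$ and for $X_2$. For $X_1$, only the student capacities change, and we get
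$$|X_1|\ge(k-1)(\omega-|O_2(X_1)|),\qquad |X_1|\ge(k-1)|Q^*|+k|O_2(X_1)|.$$
Adding these and using Lemma 4(c) gives
$$(k-1)(\omega+|Q^*|)\le2k\nu.\tag{5}$$

Let $\lambda$ be the number of pairs of $O$ at projects in $\Lambda^*$. Let $\lambda_l$ and $\xi_l$ be the contributions of lecturer $l$ to $\lambda$ and $\xi$. If $l$ is not raised in $X_2$, then $\xi_l=0$ and its projects in $\Lambda^*$ hold at least $(k-1)\lambda_l$ clones of $X_2$. If $l$ is raised, its exceptional projects are less than half full in $X_2$. So its projects in $\Lambda^*$ hold at least
$$(k-2)c(l)-(k-1)\Big(\sum_{p\notin\Lambda^*}c(p)-\frac{\xi_l}2\Big)\ge(k-1)\Big(\lambda_l+\frac{\xi_l}2\Big)-c(l)$$
clones. Raised lecturers are full, so their capacities $c(l)$ sum to at most $|X_2|/(k-2)$. Proposition 10 now yields
$$|X_2|\ge(k-2)(\omega-|O_1(X_2)|),\qquad |X_2|\ge k|O_1(X_2)|+(k-1)\Big(\lambda+\frac\xi2\Big)-\frac{|X_2|}{k-2}.$$
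Adding these gives
$$(k-2)\Big(\omega+\lambda+\frac\xi2\Big)\le\Big(2+\frac1{k-2}\Big)k\nu.\tag{6}$$

For $k\ge16$, both $\frac{2k}{k-1}$ and $(2+\frac1{k-2})\frac k{k-2}$ are at most $2+\frac6k$. By (5), (6) and tightness,
$$\max\Big\{|Q^*|,\ \lambda+\frac\xi2\Big\}\le\Big(2+\frac6k\Big)\nu-\omega\le\omega-\nu+\frac{8\nu}k.$$
At most $\nu$ students are full in $X_2$. Thus Proposition 10(a) gives $\lambda\ge|O_2(X_2)|\ge\omega-\nu$, and hence $\xi\le16\nu/k$.

A pair of $O$ that avoids $Q^*$ and $\Lambda^*$ lies in neither $O_1(X_1)$ nor $O_2(X_2)$, so it is a good candidate. The number of such pairs at non-exceptional projects is at least
$$\omega-|Q^*|-\lambda-\xi\ge2\nu-\omega-\frac{32\nu}k.$$
The result follows because $\omega\le\frac32\nu$. ∎

#### 5.5.3 Crossing an unknown partition

In this subsection the slots are fixed. Imagine that each round passes through all candidates in the fixed order, so that every candidate has a *turn* in every round, whether or not it is examined there.

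**Proposition 13.** *Let $W$ be a fixed subset of the candidates given to Plain or Mix. Let $I_t$ be the number of members of $W$ that are ineligible at their turn in round $t$. The expected number of selected members of $W$ is at least*
$$\frac{|W|}2-\frac1T\sum_{t=1}^T\mathbb E I_t.$$

*Proof.* Conditioned on $\tau(e)\ge t$, the execution before the turn of $e$ in round $t$ is independent of $\tau(e)$, and $\tau(e)=t$ has probability at least $1/T$. Hence
$$\Pr[e\in F_t]\ge\frac1T\Big(\Pr[\tau(e)\ge t]-\Pr[e\text{ is ineligible at its turn in round }t]\Big).$$
Sum over $e\in W$ and over $t$, using $\sum_t\Pr[\tau(e)\ge t]=(T+1)/2$. ∎

**Lemma 14.** *Before a call of Mix$(G)$, fix a two-colouring of the vertices and a set $W$ of bichromatic edges without clashes. Let $Z$ be the number of bichromatic edges selected. In single-use mode, let $U$ be the number of edges of $W$ whose project slot is that of some selected edge. Otherwise let $U=0$. Then*
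$$\mathbb E[3Z+U]\ge\frac{|W|}3-\frac\nu{768}.$$

*Proof.* We may assume that $G$ has an edge. Suppose first that the call is accurate.

Consider the sum of the entropies of the distributions $\mu_u$. It starts at 0 and never exceeds $N\ln N$. Replacing $\mu_u$ and $\mu_v$ by their average $\bar\mu$ increases it by
$$D(\mu_u\Vert\bar\mu)+D(\mu_v\Vert\bar\mu)\ge\tfrac14\|\mu_u-\mu_v\|_1^2>\tfrac1{16},$$
where $D$ is relative entropy and we used Pinsker's inequality. So $\sum_t|F_t|<16N\ln N$, and condition (iii) always holds.

Let $\beta_u$ be the mass that $\mu_u$ places on the colour opposite to that of $u$. Averaging along a monochromatic edge $uv$ preserves $\beta_u+\beta_v$. Averaging along a bichromatic edge makes this sum equal to 1. Hence $\sum_u\beta_u\le Z$ at all times.

For a bichromatic edge $uv$ we have $\|\mu_u-\mu_v\|_1\ge2(1-\beta_u-\beta_v)$. So it can fail (ii) only if $\beta_u+\beta_v>\frac12$. The edges of $W$ are vertex-disjoint, so at most $2Z$ of them fail (ii) in any one round. In round $t$, at most $3|F_t|$ of them fail (i), and at most $U$ fail (iv). Therefore
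$$I_t\le3|F_t|+2Z+U.\tag{7}$$

If the call is not accurate, which has probability at most $\frac16$, we use $I_t\le|W|$. Proposition 13 now gives
$$\mathbb EZ\ge\frac{|W|}2-\frac{|W|}6-\frac{48N\ln N}T-\mathbb E[2Z+U].$$
By the choice of $T$, we have $48N\ln N/T\le\nu/768$. ∎

#### 5.5.4 Proof of the performance guarantee

**Lemma 15.** *In a tight instance, both Plain and Two-Stage return lists of matchings whose values of $\gamma$ have expected sum at least $\nu/864$.*

*Proof.* Take the good pairs of $O$ given by Lemma 12. Let $W$ consist of those that clash with none of the others. At most $c(v)$ of these pairs belong to a node $v$, and $(1-1/c)^{c-1}\ge\exp(-1)$ for every positive integer $c$. Over the choice of slots we therefore have
$$\mathbb E|W|\ge\exp(-2)\Big(\frac12-\frac{32}k\Big)\nu\ge\frac\nu{16}.$$

For Plain, $I_t\le3|F_t|$ and $\sum_t|F_t|\le|C|$. By Proposition 13, the expected sum is at least $\nu/32-3\nu/200\ge\nu/64$.

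For Two-Stage, we define a colouring. A student is white if they belong to $Q^*$, and black otherwise. A project is black if it belongs to $\Lambda^*$, and white otherwise. A lecturer is black if they are raised in $X_2$, and white otherwise. A slot has the colour of its node.

By Proposition 10(d), a candidate is good exactly when its student and its project have different colours. By Proposition 10(b), a black project of a white lecturer is full in $X_2$, and so is heavy. Consequently, a light project has the colour of its lecturer unless it is exceptional.

Fix the slots. Split $W$ into $W_L$ and $W_H$ according to whether the project is light or heavy. Let $\gamma_1$ and $\gamma_2$ count the good pairs selected in the two calls.

The edges of $W_L$ are bichromatic in $G_1$. Every bichromatic edge of $G_1$ is good or lies at an exceptional project, and single-use mode allows at most $\xi$ selections at exceptional projects. Lemma 14, applied to $W_L$, gives
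$$3\,\mathbb E\gamma_1+3\xi+\mathbb EU\ge\frac{|W_L|}3-\frac\nu{768}.\tag{8}$$

The graph $G_2$ contains $W_H$ and the $U$ members of $W_L$ whose project slots were used in the first call. Its bichromatic edges are exactly its good edges. Applying Lemma 14 conditionally on the first call, and then taking expectations, gives
$$3\,\mathbb E\gamma_2\ge\frac{|W_H|+\mathbb EU}3-\frac\nu{768}.\tag{9}$$

Add (8) to three times (9), so that $\mathbb EU$ cancels, and average over the slots. Since $3\xi\le48\nu/k\le\nu/192$, we obtain
$$9\,\mathbb E[\gamma_1+\gamma_2]\ge\frac{\mathbb E|W|}3-3\xi-\frac\nu{192}\ge\frac\nu{96}.\qquad∎$$

*Proof of Theorem 1, parts 1 and 2.* Theorem 9 gives the time bounds. By Theorem 7 and Lemma 11, the output $M$ is always stable and satisfies
$$|M|\ge\max\Big\{\nu,\ \frac23\omega+\frac{\gamma(F)}{3k}\Big\}.$$
If the instance is not tight, then
$$|M|\ge\nu>\frac23\omega+\frac{2\nu}{3k}\ge\Big(\frac23+\frac4{9k}\Big)\omega,$$
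which suffices.

Suppose the instance is tight, and let $T^*$ be a fixed upper bound on the number of matchings returned in step 2. Lemma 15 gives $\mathbb E\gamma(F)\ge\nu/(864T^*)$, so
$$\mathbb E|M|\ge\Big(\frac23+\Omega\Big(\frac1{T^*}\Big)\Big)\omega.$$
For Two-Stage, $T^*=O(\log^2n)$ in general and $T^*=O(\log n)$ for HRT. This proves part 2.

In part 1, if Plain is used, then $|C|/\nu\le\min\{\Delta,\log^5n\}$ by Proposition 5, and so $T^*=O(\min\{\Delta,\log^5n\})$. If Two-Stage is used, then $\Delta\ge|C|/\nu>\log^5n$, and $T^*=O(\log^2n)$ is again small enough. ∎

### 5.6 A deterministic version

*Proof of Theorem 1, part 3.* Use Two-Stage with four changes.

1. Instead of drawing slots, keep one version of each candidate for every choice of its two slots. There are polynomially many versions.
2. Compute the distributions $\mu_u$ exactly, and report far when the $\ell_1$-distance is at least 1.
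3. Examine every edge in every round, and count selections with multiplicity.
4. Run Complete on $\emptyset$ and on every matching returned, and output the largest result.

The running time is polynomial, and every call of Mix is accurate. In the setting of Lemma 14, each edge of $W$ is now, in every round, either selected or ineligible. So (7) gives $|W|\le Z+I_t\le3Z+U+3|F_t|$. Averaging over $t$ gives $3Z+U\ge|W|-\nu/768$.

The pairs from Lemma 12 form a matching, so they have versions without clashes. Take these versions as $W$ in Lemma 15. Inequalities (8) and (9) then hold without expectations. In a tight instance, some returned matching therefore has $\gamma(F)\ge\nu/(864T^*)$, and the proof finishes as before. ∎

## 6 Future work

Our linear-time algorithm improves on $\frac32$ by $\Omega(1/\log^5n)$, whereas the slightly slower one improves on it by $\Omega(1/\log^2n)$. The difference comes from the cost of preparing the distance test, and a faster test would narrow it. For HRT we gain a further logarithmic factor, because no candidate has a light project. We do not know whether $\Omega(1/\log n)$ is attainable for all of SPA-ST in near-linear time. It also remains open whether the linear-time guarantee can be obtained deterministically, and whether the method extends to the general matroid setting of [4].
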